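\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{property}[theorem]{Property}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator\spa{span}

\begin{document}

\title{A short proof of the isomorphism theorem\\ for rank 1 generated spectrahedral cones}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A spectrahedral cone consists of the positive semi-definite elements of a linear space of real symmetric matrices. It is rank one generated (ROG) if it is the convex conic hull of its rank 1 elements. Hildebrand proved that every linear isomorphism between two ROG cones is a congruence $X \mapsto AXA^T$. His proof uses minimal defining polynomials, the Pl\"ucker embedding, and rank 1 completions of partial matrices. We give a self-contained proof of about one page which needs none of these. If $X$ is a positive combination of rank 1 elements $x_ix_i^T$ of the cone, then the cone determines the numbers $x_i^TX^{-1}x_i$. Differentiating twice with respect to the coefficients of $X$, we recover the whole Gram matrix $(x_i^TX^{-1}x_j)$ up to the signs of the vectors $x_i$.
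\end{abstract}

\section{Introduction}

Write ${\cal S}^n$ for the space of real symmetric matrices of size $n$, and ${\cal S}_+^n$ for its positive semi-definite cone. A {\it spectrahedral cone} is a set $K = L \cap {\cal S}_+^n$, where $L \subset {\cal S}^n$ is a linear subspace. Following Hildebrand \cite{Hildebrand}, we call $K$ {\it rank 1 generated} (ROG) when it has the property below.

\begin{property} \label{ROG}
The rank 1 elements of $K$ generate $K$ as a convex cone.
\end{property}

The main theorem of \cite{Hildebrand}, Theorem 3.18 there, says that two ROG cones which are linearly isomorphic differ only by a congruence $X \mapsto AXA^T$. Its proof shows that the given linear isomorphism itself has this form. This note gives a short proof of the theorem, including the latter assertion.

\subsection{Motivation}

This subsection recalls the role of the theorem and compares our argument with earlier work.

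ROG cones arise in the study of exact semi-definite relaxations of quadratic optimization problems \cite{Hildebrand},\cite{AKW}. A convex cone may have many inequivalent spectrahedral representations, but by the theorem at most one of them is ROG. The matrix structure of a ROG cone is thus determined by its convex geometry.

\bigskip

{\bf The known proof.} The only proof of the theorem we are aware of is the original one, which has two parts. The first uses the theory of algebraic interiors of Helton and Vinnikov \cite{HV} to show that the determinant is a minimal defining polynomial of a ROG cone. A linear isomorphism must then preserve the determinant up to a factor. The minimality result has since been extended to hyperbolicity cones \cite{IL}. The second part \cite[Appendix A]{Hildebrand} shows that the absolute values of the Pl\"ucker coordinates determine a real subspace up to sign changes of the coordinates. It expands determinants along the chordless cycles of a bipartite graph and applies a theorem on rank 1 completions. One can replace this part by the theorem of Engel and Schneider \cite{ES} on matrices with equal principal minors, but this only moves the work into the citation.

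Here each part is replaced by an elementary formula, namely \eqref{step} and \eqref{derivative} below. We compare no determinants and use no graphs. We also need not show beforehand that the two cones have the same maximal rank, or split them into indecomposable summands. No result from the references is used in the proof.

\bigskip

{\bf Origin of the ingredients.} From \cite{Hildebrand} we keep the starting point: a linear isomorphism sends rank 1 matrices $x_ix_i^T$ to rank 1 matrices $y_iy_i^T$, and the task is to choose the signs of the $y_i$. The two formulas are also known. The quantity in \eqref{step} is the strength of a positive operator along a ray, studied by Busch and Gudder \cite{BG}. Formula \eqref{derivative} is the derivative of a matrix inverse. Its polynomial versions for the adjugate matrix are used to construct determinantal representations in \cite{KPV} and \cite[Theorem 3.1]{AV}.

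Hartfiel and Loewy \cite{HL} inverted a matrix with indeterminates on its diagonal in order to study matrices with equal principal minors. The closest relative of our sign argument is in the work of Al Ahmadieh on that problem \cite[Lemma 4.4]{AlAhmadieh}, where the adjugate identity propagates constant ratios between entries. Our contribution is the observation that \eqref{step} and \eqref{derivative} together lead directly from the cone to the congruence, once a single entry in each row of a Gram matrix is normalized.

\subsection{Outlook}

Section \ref{sec:prelim} fixes definitions and notation. Section \ref{sec:proof} contains the proof, which consists of two lemmas followed by Theorem \ref{main}. Section \ref{sec:complex} shows where the argument needs the matrices to be real. We end with a brief summary.

\section{Preliminaries} \label{sec:prelim}

In this section we recall the two equivalence relations from \cite{Hildebrand} and define the functions on which the proof operates.

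\subsection{Notions of isomorphism}

Let $K \subset {\cal S}_+^n$ and $K' \subset {\cal S}_+^{n'}$ be spectrahedral cones, labelled so that $n \leq n'$.

\begin{definition}
A {\it linear isomorphism} from $K$ to $K'$ is a linear bijection $f: \spa K \to \spa K'$ with $f[K] = K'$.
\end{definition}

\begin{definition} \label{def_iso}
The cones $K,K'$ are {\it isomorphic} if $K' = \{ AXA^T \,|\, X \in K \}$ for some matrix $A \in \mathbb R^{n' \times n}$ of rank $n$.
\end{definition}

We have $K = \spa K \cap {\cal S}_+^n$, and likewise for $K'$. Every linear isomorphism $f$ therefore satisfies
\begin{equation} \label{order}
X \succeq 0 \quad \Longleftrightarrow \quad f(X) \succeq 0, \qquad X \in \spa K.
\end{equation}

\subsection{Notations}

Let $x_1,\dots,x_m \in \mathbb R^n$ be nonzero vectors with linear span $H$. For $t \in (0,\infty)^m$ put
\[ X(t) = \sum_{i=1}^m t_i x_ix_i^T. \]
This matrix vanishes on $H^{\perp}$ and acts on $H$ as a positive definite operator. Its inverse and other powers are always taken on $H$. The {\it Gram functions} of $x_1,\dots,x_m$ are
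\[ g_{ij}(t) = x_i^TX(t)^{-1}x_j, \qquad i,j = 1,\dots,m. \]
They satisfy $g_{ij} = g_{ji}$ and $g_{ii}(t) > 0$. By Cramer's rule they are rational in $t$, and we regard them as elements of the field $\mathbb R(t_1,\dots,t_m)$. In particular, $g_{ij} \neq 0$ means that $g_{ij}$ does not vanish identically. We abbreviate $\partial/\partial t_j$ by $\partial_j$.

\section{Uniqueness of ROG representations} \label{sec:proof}

In this section we show that a cone determines the diagonal Gram functions of its rank 1 elements, and that these functions determine the vectors.

\subsection{Gram functions}

We begin with the two formulas.

\begin{lemma} \label{formulas}
For all indices $i,j,k$, not necessarily distinct, and all $t \in (0,\infty)^m$,
\begin{align}
1/g_{ii}(t) &= \max\{ s \in \mathbb R \,|\, X(t) - sx_ix_i^T \succeq 0 \}, \label{step} \\
\partial_j g_{ik}(t) &= -g_{ij}(t)\,g_{jk}(t). \label{derivative}
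\end{align}
\end{lemma}

\begin{proof}
Write $X = X(t)$ and $z = X^{-1/2}x_i$. The matrix $X - sx_ix_i^T$ vanishes on $H^{\perp}$ and equals $X^{1/2}(I - szz^T)X^{1/2}$ on $H$. It is thus positive semi-definite exactly when $s\,z^Tz \leq 1$. Since $z^Tz = g_{ii}(t)$, this proves \eqref{step}.

For \eqref{derivative}, multiply the identity
\[ \partial_j(X^{-1}) = -X^{-1}(\partial_jX)X^{-1} = -X^{-1}x_jx_j^TX^{-1} \]
by $x_i^T$ on the left and by $x_k$ on the right.
\end{proof}

\subsection{Choice of signs}

Next we compare two families of vectors. We choose signs so that the first nonzero entry in each row of the two Gram matrices agrees. Formula \eqref{derivative} then forces all other entries to agree.

\begin{lemma} \label{signs}
Let $x_1,\dots,x_m \in \mathbb R^n$ and $y_1,\dots,y_m \in \mathbb R^{n'}$ be nonzero vectors, with spans $H,H'$ and Gram functions $g_{ij},h_{ij}$, respectively. If $g_{ii} = h_{ii}$ for all $i$, then there is a linear bijection $H \to H'$ which sends each $x_i$ to $y_i$ or to $-y_i$.
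\end{lemma}

\begin{proof}
Applying $\partial_j$ to $g_{ii} = h_{ii}$ and using \eqref{derivative}, we get $g_{ij}^2 = h_{ij}^2$. This is an equation in a field, so for each pair $i,j$ either $g_{ij} = h_{ij}$ or $g_{ij} = -h_{ij}$.

Let $k(i)$ be the least index $k$ with $g_{ik} \neq 0$. Then $k(i) \leq i$, because $g_{ii} \neq 0$. For $i = 1,\dots,m$ in turn, replace $y_i$ by $-y_i$ if necessary to obtain
\begin{equation} \label{normal}
g_{i,k(i)} = h_{i,k(i)}.
\end{equation}
This is possible: if $k(i) = i$, then \eqref{normal} holds by assumption, and if $k(i) < i$, then the replacement reverses the sign of $h_{i,k(i)}$. The replacement does not change the matrix $\sum_l t_ly_ly_l^T$, so it preserves \eqref{normal} for the indices smaller than $i$.

We claim that now $g_{ij} = h_{ij}$ for all $i,j$. If $g_{ij} = 0$, this follows from $g_{ij} = \pm h_{ij}$. Suppose $g_{ij} \neq 0$. By symmetry we may assume $k(j) \leq k(i)$, and we put $k = k(j)$. Then $\partial_jg_{ik} = -g_{ij}g_{jk} \neq 0$. Hence $g_{ik} \neq 0$, and so $k(i) = k$ as well. By \eqref{normal} we have $g_{ik} = h_{ik}$ and $g_{jk} = h_{jk} \neq 0$, and \eqref{derivative} gives
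\[ g_{ij} = -\frac{\partial_jg_{ik}}{g_{jk}} = -\frac{\partial_jh_{ik}}{h_{jk}} = h_{ij}. \]

Finally, fix any $t \in (0,\infty)^m$. Since $X(t)^{-1}$ is positive definite on $H$, a combination $\sum_i c_ix_i$ vanishes if and only if $\sum_{i,j} c_ic_jg_{ij}(t) = 0$. The same holds for the $y_i$ and $h_{ij}$. The two families therefore satisfy the same linear relations, and $x_i \mapsto y_i$ extends to a linear bijection $H \to H'$.
\end{proof}

\subsection{Isomorphisms and linear isomorphisms}

The two lemmas now yield Hildebrand's theorem. The cones are not required to contain positive definite matrices.

\begin{theorem} \label{main}
Let $K \subset {\cal S}_+^n$ and $K' \subset {\cal S}_+^{n'}$ be ROG cones with $n \leq n'$, and let $f$ be a linear isomorphism from $K$ to $K'$. Then there is a matrix $A \in \mathbb R^{n' \times n}$ of rank $n$ such that $f(X) = AXA^T$ for all $X \in \spa K$. In particular, $K$ and $K'$ are isomorphic in the sense of Definition \ref{def_iso}.
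\end{theorem}

\begin{proof}
The case $K = \{0\}$ is trivial. Otherwise Property \ref{ROG} provides nonzero vectors $x_1,\dots,x_m$ such that the matrices $x_ix_i^T$ lie in $K$ and span $\spa K$.

The matrix $f(x_ix_i^T) \neq 0$ is a sum of rank 1 elements of $K'$. If $Z$ is one of the summands, then $0 \preceq f^{-1}(Z) \preceq x_ix_i^T$ by \eqref{order}. Hence $f^{-1}(Z)$ vanishes on $x_i^{\perp}$ and is a positive multiple of $x_ix_i^T$. So $f(x_ix_i^T)$ is a positive multiple of $Z$, and we can write $f(x_ix_i^T) = y_iy_i^T$ with $y_i \neq 0$.

Put $Y(t) = \sum_i t_iy_iy_i^T = f(X(t))$. By \eqref{order}, for all $i$, $s$ and $t$,
\[ X(t) - sx_ix_i^T \succeq 0 \quad \Longleftrightarrow \quad Y(t) - sy_iy_i^T \succeq 0. \]
By \eqref{step} the Gram functions of the two families satisfy $g_{ii} = h_{ii}$ for all $i$. Lemma \ref{signs} gives an injective linear map $\spa\{x_1,\dots,x_m\} \to \mathbb R^{n'}$ with $x_i \mapsto \pm y_i$. As $n \leq n'$, it extends to an injective linear map $\mathbb R^n \to \mathbb R^{n'}$. The matrix $A$ of this map satisfies
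\[ Ax_ix_i^TA^T = y_iy_i^T = f(x_ix_i^T), \qquad i = 1,\dots,m, \]
and the theorem follows by linearity.
\end{proof}

\section{Complex Hermitian matrices} \label{sec:complex}

In this section we locate the step which depends on the ground field. Lemma \ref{formulas} remains true for complex Hermitian matrices, but now $g_{ji} = \overline{g_{ij}}$. The first differentiation in Lemma \ref{signs} then yields only $|g_{ij}| = |h_{ij}|$, which does not force the ratio of the two functions to be constant. In fact, the description of $f$ in Theorem \ref{main} fails over $\mathbb C$, even if complex conjugation is allowed.

\begin{example}
Let $K$ be the cone of positive semi-definite Hermitian $3 \times 3$ matrices with $X_{13} = 0$. If $X \in K$ and $X_{11} > 0$, subtract the rank 1 matrix $Xe_1e_1^*X/X_{11} \in K$. The remainder is positive semi-definite and supported on the lower right $2 \times 2$ block, as is $X$ itself if $X_{11} = 0$. Hence $K$ is ROG.

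Let $f$ conjugate the entries $X_{23},X_{32}$ and keep the others. This real-linear involution of $\spa K$ preserves all principal minors, so $f[K] = K$. Suppose that $f$ had the form $X \mapsto AXA^*$ or $X \mapsto A\overline{X}A^*$. Since $f$ fixes each $e_ie_i^*$, the matrix $A$ would be diagonal. Then $f$ would act complex-linearly on both $X_{12}$ and $X_{23}$, or anti-linearly on both, contrary to its definition.
\end{example}

\section{Conclusions}

We have derived the isomorphism theorem for real ROG cones from two properties of the matrix inverse. By \eqref{step}, the distance from a point to the boundary of the cone in a rank 1 direction gives a diagonal Gram function. By \eqref{derivative}, the diagonal Gram functions determine all the others up to the signs of the vectors. The invariance of the maximal rank and of the determinant, which are steps of the proof in \cite{Hildebrand}, become consequences of the theorem. We have not attempted to describe the linear isomorphisms of complex or quaternionic ROG cones.

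\begin{thebibliography}{10}

\bibitem{AlAhmadieh}
A.~Al Ahmadieh.
The fiber of the principal minor map.
arXiv:2309.00806, 2023.

\bibitem{AV}
A.~Al Ahmadieh and C.~Vinzant.
Determinantal representations and the image of the principal minor map.
arXiv:2205.05267, 2022.

\bibitem{AKW}
C.~J. Argue, F.~K{\i}l{\i}n\c{c}-Karzan, and A.~L. Wang.
Necessary and sufficient conditions for rank-one generated cones.
arXiv:2007.07433, 2020.

\bibitem{BG}
P.~Busch and S.~P. Gudder.
Effects as functions on projective Hilbert space.
{\it Lett. Math. Phys.}, 47:329--337, 1999.

\bibitem{ES}
G.~M. Engel and H.~Schneider.
Matrices diagonally similar to a symmetric matrix.
{\it Linear Algebra Appl.}, 29:131--138, 1980.

\bibitem{HL}
D.~J. Hartfiel and R.~Loewy.
On matrices having equal corresponding principal minors.
{\it Linear Algebra Appl.}, 58:147--167, 1984.

\bibitem{HV}
J.~W. Helton and V.~Vinnikov.
Linear matrix inequality representation of sets.
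{\it Comm. Pure Appl. Math.}, 60:654--674, 2007.

\bibitem{Hildebrand}
R.~Hildebrand.
Spectrahedral cones generated by rank 1 matrices.
arXiv:1409.4781, 2014.

\bibitem{IL}
M.~Ito and B.~F. Louren\c{c}o.
Automorphisms of rank-one generated hyperbolicity cones and their derivative relaxations.
arXiv:2207.11986, 2022.

\bibitem{KPV}
M.~Kummer, D.~Plaumann, and C.~Vinzant.
Hyperbolic polynomials, interlacers, and sums of squares.
{\it Math. Program.}, 153:223--245, 2015.

\end{thebibliography}

\end{document}
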